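# The Price of Escaping Spurious KKT Points in Minimax Optimization with Nonlinear Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for minimax optimization with coupled constraints (MCC) are usually analyzed through KKT residuals, which can vanish where the value function is not stationary. We determine how the cost of true stationarity grows with the dimension $n$ of the minimization variable. For smooth data, bounded multipliers and accuracy of order $1/\log n$, a Goldstein stationary point of the value function costs $\tilde\Theta(n^{1/4})$ exact gradient calls, or $\tilde\Theta(n)$ stochastic ones. The lower bounds apply to all randomized algorithms. They hold even when the constraints are biaffine and known in advance and the value function is affine. In particular, no algorithm has a dimension-free complexity polynomial in $1/\varepsilon$. A randomly perturbed penalty method attains both exponents. For separable constraints, which include all linear ones, we show in contrast that a dimension-free polynomial number of calls suffices.

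## 1. Introduction

We study minimax optimization with coupled constraints (MCC),

$$\min_{x\in X}\varphi(x),\qquad \varphi(x):=\max_{y\in Y}\{f(x,y)\mid c(x,y)\le 0\}. \tag{1}$$

The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are convex and compact. The objective $f$ is smooth, concave in $y$, and possibly an expectation. The $p$ components of $c$ are smooth and convex in $y$.

Without the constraint, $\varphi$ is weakly convex, and its approximate stationary points can be found with a number of gradient calls that does not depend on the dimension (Lin et al., 2020). With the constraint, the available rates mostly concern the KKT system of the Lagrangian $L(x,y,\lambda):=f(x,y)-\lambda^\top c(x,y)$. A solution of this system may be useless for minimizing $\varphi$.

The paper that introduced the penalty method SPACO (Anonymous, 2026) draws attention to such spurious solutions. It gives examples in which penalization avoids them while the Lagrangian reformulation does not. Its general guarantee, however, is again a KKT guarantee. This raises the following question:

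**Can a gradient method always get past spurious KKT points to a stationary point of $\varphi$ itself, and what do nonlinear constraints add to the cost?**

We show that it can, and that a product of $x$ and $y$ in the constraints changes the cost from dimension-free to polynomial in $n$. The table gives the number of calls at accuracy of order $1/\log n$. The tilde hides powers of $\log n$.

| Coupled constraints | Exact gradients | Stochastic gradients |
|---|---|---|
| linear or separable | $\tilde O(1)$ | $\tilde O(1)$ |
| biaffine or general | $\tilde\Theta(n^{1/4})$ | $\tilde\Theta(n)$ |

### 1.1. Contribution

**Lower Bounds for Nonlinear Constraints.** We construct instances with an affine value function on which every algorithm needs $\tilde\Omega(n^{1/4}\varepsilon^{-1/2})$ exact or $\tilde\Omega(n\varepsilon^{-2})$ stochastic calls, for $1/n\le\varepsilon\lesssim1/\log n$ (Theorem 3.1). All regularity constants are absolute, and $m,p$ are polynomial in $n$. On these instances, nearly all of $X$ consists of highly accurate KKT points (Proposition 5.1).

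**A Penalty Method with Optimal Dimension Dependence.** Evaluating a penalty-based approximation at randomly perturbed points gives true stationarity, with dimension factors $n^{1/4}$ and $n$ (Theorem 4.2).

**Separation of Linear and Nonlinear Constraints.** When $c(x,y)=c^X(x)+c^Y(y)$, the oracle complexity is polynomial in the inverse accuracy and independent of $n,m,p$ (Theorem 4.3). Neither strong concavity nor exact multipliers are needed.

### 1.2. Related Work

Tsaknakis et al. (2023) introduced the min–min–max reformulation and proved that solving MCC globally is NP-hard. Our obstruction is of another kind, since it concerns local stationarity and occurs with affine $\varphi$. For nonlinear constraints, Lu & Mei (2023) find $\varepsilon$-KKT points with $O(\varepsilon^{-4}\log\varepsilon^{-1})$ calls, and Zhang et al. (2026) remove the logarithm. Cao et al. (2026) show that penalization leads to enhanced KKT conditions, which exclude some spurious points. Section 5 shows that others remain. For convex $\varphi$, Goktas & Greenwald (2021) state polynomial iteration bounds, assuming access to optimal multipliers. By Theorem 3.1, convexity of $\varphi$ does not give a dimension-free polynomial bound in our oracle model.

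When gradients of a Lipschitz function are themselves available, randomized methods find its Goldstein stationary points at a dimension-free rate (Zhang et al., 2020; Cutkosky et al., 2023). The dimension-dependent lower bounds in that model concern deterministic methods (Jordan et al., 2023; Tian & So, 2022) or stronger solution concepts (Kornowski & Shamir, 2021). For bilevel problems with linear inequality constraints and a strongly convex lower level, Kornowski et al. (2024) obtain dimension-free rates given the exact dual solution. To our knowledge, none of the three results above was known for MCC. Borrowed tools are credited where they are used.

## 2. Stationarity and Penalty-based Smooth Approximation

Proofs for this section are in Appendix A. Norms are Euclidean norms or the induced operator norms. Let $B$ be the closed unit ball of $\mathbb R^n$. Set $U:=X+B$ and $\Lambda:=\{\lambda\in\mathbb R^p_+:\|\lambda\|\le M\}$.

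**Assumption 2.1.** For a constant $M\ge1$:

1. $X$ and $Y$ are nonempty, convex and compact, and their points have norm at most $M$.
2. $f$ and $c$ are $C^1$ near $U\times Y$. On $U\times Y$, both $\nabla f$ and the Jacobian $\nabla c$ are bounded by $M$ and are $M$-Lipschitz. For $x\in U$, $f(x,\cdot)$ is concave and each $c_i(x,\cdot)$ is convex on $Y$.
3. For each $x\in U$, the inner problem is feasible and $\varphi(x)=\max_{y\in Y}L(x,y,\lambda)$ for some $\lambda\in\Lambda$.

Put $G:=M+M^2$. For $\lambda\in\Lambda$, the function $L(\cdot,\cdot,\lambda)$ and its gradient are $G$-Lipschitz. Condition 3 gives

$$\varphi(x)=\max_{y\in Y}\psi_0(x,y),\qquad \psi_0:=\min_{\lambda\in\Lambda}L=f-M\|[c]_+\|. \tag{2}$$

Hence $\varphi$ is $G$-Lipschitz. Throughout, $O(\cdot)$ hides dependence on $M$ only.

### 2.1. Oracles and Stationarity

A call at $(x,y)\in U\times Y$ returns $c$ and $\nabla c$. The *exact* oracle also returns $f$ and $\nabla f$. The *stochastic* oracle instead draws a fresh sample $\xi$ and returns unbiased estimates $F(x,y;\xi)$ and $\nabla F(x,y;\xi)$, with $\mathbb E\|\nabla F-\nabla f\|^2\le M^2$. Algorithms know $X,Y,M$, may be randomized, and may compute freely between calls.

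**Definition 2.2.** For $\delta\in(0,\frac12]$, let $\partial_\delta\varphi(x)$ be the convex hull of the Clarke subdifferentials of $\varphi$ over $x+\delta B$ (Goldstein, 1977). A point $x\in X$ is *$(\delta,\varepsilon)$-stationary* if

$$S_\delta(x):=\min_{g\in\partial_\delta\varphi(x)}\ \max_{x'\in X\cap(x+\delta B)}\frac{\langle g,x-x'\rangle}{\delta}\le\varepsilon .$$

If $x+\delta B\subset X$, then $S_\delta(x)=\operatorname{dist}(0,\partial_\delta\varphi(x))$, the usual Goldstein measure. In general, $S_\delta(x)\le\operatorname{dist}(0,\partial_\delta\varphi(x)+\mathcal N_X(x))$. As $\delta,\varepsilon\to0$, accumulation points of $(\delta,\varepsilon)$-stationary points are Clarke stationary for (1).

### 2.2. Smooth Approximation

For $\sigma>0$, define

$$L_\sigma:=L+\tfrac\sigma2\|\lambda\|^2-\tfrac\sigma2\|y\|^2,\qquad \psi_\sigma:=\min_{\lambda\in\Lambda}L_\sigma,\qquad \varphi_\sigma(x):=\max_{y\in Y}\psi_\sigma(x,y).$$

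The minimizing multiplier is $\mathcal P_\Lambda(c/\sigma)$. Wherever $\|[c]_+\|\le M\sigma$, we have $\psi_\sigma=f-\frac1{2\sigma}\|[c]_+\|^2-\frac\sigma2\|y\|^2$. So this is the approximation behind SPACO, with penalty parameter $\rho=1/\sigma$ and a clipped multiplier.

Let $\zeta$ be uniform on $\frac\delta2B$, and put $\bar\varphi(x):=\mathbb E\,\varphi(x+\zeta)$.

**Proposition 2.3.**

1. $|\psi_\sigma-\psi_0|\le\sigma M^2/2$ and $|\varphi_\sigma-\varphi|\le\sigma M^2/2$.
2. $\varphi_\sigma$ is $C^1$ in the interior of $U$, and for all $y\in Y$,
$$\|\nabla_x\psi_\sigma(x,y)-\nabla\varphi_\sigma(x)\|^2\le\frac{4G^2}{\sigma}\big(\varphi_\sigma(x)-\psi_\sigma(x,y)\big).$$
3. For $x\in X$, $\ \|\mathbb E\nabla\varphi_\sigma(x+\zeta)-\nabla\bar\varphi(x)\|\le M^2\sigma\sqrt n/\delta$.

**Lemma 2.4.** Let $x\in U$ and $\sigma,\kappa\in(0,\frac12]$. A point $y\in Y$ with $\varphi_\sigma(x)-\psi_\sigma(x,y)\le\sigma\kappa^2$ can be found with $O(\sigma^{-1/2}\log\kappa^{-1})$ exact calls. The same bound can be achieved in expectation with $O(\sigma^{-2}\kappa^{-2})$ stochastic calls.

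Part 3 of Proposition 2.3 calls for $\sigma$ of order $1/\sqrt n$, and Lemma 2.4 turns this into costs $n^{1/4}$ and $n$. We show next that no algorithm can avoid these costs.

## 3. Lower Bounds for Nonlinear Coupled Constraints

Call $c$ *biaffine* if it is affine in $x$ for fixed $y$ and affine in $y$ for fixed $x$.

**Theorem 3.1.** There are absolute constants $M,n_0,c_0,C_0>0$ with the following property. Let $n\ge n_0$ and $1/n\le\varepsilon\le c_0/\log n$, and fix one of the two oracles. Then there are a set $Y$ and a biaffine map $c$, with $m,p\le n^{C_0}$, and a finite family of objectives, such that for $X=B$:

1. Every instance satisfies Assumption 2.1 and Slater's condition. Its value function is $\varphi(x)=\text{const}-3\varepsilon\langle u,x\rangle$ for some unit vector $u$.
2. Draw the objective uniformly from the family. Suppose that an algorithm, which may know $c$ and the family, makes at most
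$$\frac{c_0\,n^{1/4}}{\varepsilon^{1/2}\log^{1/4}n}\ \text{ exact calls,}\qquad\text{respectively}\qquad \frac{c_0\,n}{\varepsilon^2\log n}\ \text{ stochastic calls.}$$
Then, with probability at least $9/10$, its output $\hat x\in X$ satisfies $\varphi(\hat x)-\min_X\varphi>2\varepsilon$ and $S_\delta(\hat x)>\varepsilon$ for every $\delta\in(0,\frac12]$.

In the stochastic instances $\nabla_xF$ is free of noise, and the proof also allows samples to be reused. The theorem therefore covers variance-reduced methods such as SPACO. Taking $n=\lfloor e^{c_0/\varepsilon}\rfloor$ gives the following consequence.

**Corollary 3.2.** Any dimension-free bound on the number of exact calls needed to find a $(\delta,\varepsilon)$-stationary point, or an $\varepsilon$-minimizer, with probability $1/2$ is at least $e^{\Omega(1/\varepsilon)}$. This remains true under the promise that $\varphi$ is affine.

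The proof is in Appendix B. To describe the idea, put $t=\langle u,x\rangle$. Until it learns $u$, an algorithm only visits points with $|t|\le\theta\approx\sqrt{\log n/n}$. We write

$$-t=\big(a(t)-t\big)-a(t),$$

where $a$ is convex and vanishes for $t\le\theta$.

The convex part $a(t)-t$ is a maximum over a hidden scalar $s$. For $|t|\le\theta$, the optimal choice $s=-1$ carries the slope, but it beats the uninformative choice $s=0$ by only $O(\theta)$. Detecting this difference takes about $\theta^{-1/2}$ exact or $\theta^{-2}$ stochastic calls.

The concave part $-a(t)$ is the main difficulty. A sharp concave bend must come from the constraints, yet these are known and cannot depend on $u$. We use them to force $y$ to encode $x$ at about $\log n$ resolutions. We then show that, for every $u$, the function $a(\langle u,x\rangle)$ is exactly a smooth convex function of this encoding.

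## 4. Algorithms for True Stationarity

Proofs for this section are in Appendix C.

### 4.1. Algorithm Description

For $x\in X$, let $D(x):=\{d:x+d\in X,\ \|d\|\le\delta/2\}$. An *$\varepsilon$-estimator* receives $x\in X$ and $d\in D(x)$ and returns a random vector $g$ with $\|g\|\le G$ and

$$\operatorname{dist}(\mathbb Eg,\partial_\delta\varphi(x))\le\varepsilon,\qquad \langle\mathbb Eg,d\rangle\ge\phi(x+d)-\phi(x)-\delta\varepsilon. \tag{3}$$

Here $\phi$ is any fixed $G$-Lipschitz function on $X$. The outer loop below adapts the online-to-nonconvex conversion of Cutkosky et al. (2023) to the set $X$.

---

**Algorithm 1** Outer loop

**Input:** $x^0\in X$, integers $N_1,N_2$, and an estimator.

**For** $k=0,\dots,N_1-1$:

1. Set $d_1=0$. For $i=1,\dots,N_2$, get $g_i$ from the estimator at $(x^k,d_i)$ and set
$$d_{i+1}=\mathcal P_{D(x^k)}\Big(d_i-\frac{\delta}{2G\sqrt{N_2}}\,g_i\Big).$$
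2. Set $x^{k+1}=x^k+d_i$, with $i$ uniform in $\{1,\dots,N_2\}$.

**Output:** $\hat x$, uniform among $x^0,\dots,x^{N_1-1}$.

---

For general constraints we use the *perturbed penalty estimator*. It draws $s$ uniformly from $[0,1]$ and $\zeta$ uniformly from $\frac\delta2B$, and sets $\tilde x=x+sd+\zeta$. It then computes $y$ by Lemma 2.4 at $\tilde x$, with

$$\sigma=\frac{\delta\varepsilon}{2M^2\sqrt n},\qquad \kappa=\frac{\varepsilon}{4G},$$

and returns $g=\nabla_x\psi_\sigma(\tilde x,y)$.

### 4.2. Convergence Analysis

Let Assumption 2.1 hold, and let $\delta,\varepsilon\in(0,\frac12]$.

**Proposition 4.1.** With an $\varepsilon$-estimator, Algorithm 1 satisfies

$$\mathbb E\,S_\delta(\hat x)\le3\varepsilon+\frac{2G}{\sqrt{N_2}}+\frac{4MG}{\delta N_1}.$$

**Theorem 4.2.** Algorithm 1 with the perturbed penalty estimator, run at accuracy $\varepsilon/6$, achieves $\mathbb E\,S_\delta(\hat x)\le\varepsilon$ with

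$$O\big(n^{1/4}\delta^{-3/2}\varepsilon^{-7/2}\log\varepsilon^{-1}\big)\ \text{ exact calls}\qquad\text{or}\qquad O\big(n\,\delta^{-3}\varepsilon^{-7}\big)\ \text{ stochastic calls.}$$

For fixed $\delta$ and $\varepsilon=c_0/\log n$, these bounds match Theorem 3.1 up to powers of $\log n$. For separable constraints, a different estimator removes the dimension altogether.

**Theorem 4.3.** Suppose $c(x,y)=c^X(x)+c^Y(y)$. With either oracle, there is an algorithm that achieves $\mathbb E\,S_\delta(\hat x)\le\varepsilon$ with $O((\delta\varepsilon)^{-C})$ calls. Here $C$ is an absolute constant, and the bound is independent of $n,m,p$.

This estimator moves $x$ slightly until all approximate multipliers give nearly the same Lagrangian gradient. Their agreement certifies that this gradient is close to a Goldstein subgradient of $\varphi$.

**Remark 4.4.** We do not claim that the powers of $\delta$ and $\varepsilon$ are optimal. Theorem 4.3 bounds oracle calls rather than running time, since its estimator maximizes a norm over a known convex set. The hard instances have multipliers of bounded Euclidean norm, but we verify Slater's condition only with componentwise margin $p^{-1/2}$. Whether a dimension-free bound exponential in $1/\varepsilon$ exists is left open.

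## 5. An Example: Spurious Points That Survive Penalization

Consider the problem

$$\min_{x\in[-1,1]}\ \max_{y\in[0,1]\times[-3,0]}\{xy_1+y_2\mid y_2\le x\}.$$

Its value function is $\varphi(x)=\max\{x,0\}+\min\{x,0\}=x$. Nevertheless, $(x,y,\lambda)=0$ is a KKT point. Moreover, for all $\rho,\sigma>0$, the function $f-\frac\rho2[c]_+^2-\frac\sigma2\|y\|^2$ at $x=0$ is maximized by $y=0$, and its $x$-derivative vanishes there. So $x=0$ is stationary for every penalty-based approximation. It is therefore even a Type-II enhanced KKT point in the sense of Cao et al. (2026).

In this example a random perturbation of $x$ exposes the slope. In the instances of Theorem 3.1, the spurious points fill almost the whole domain.

**Proposition 5.1.** In each instance of Theorem 3.1, for all $x\in X$ outside a set of relative volume at most $n^{-5}$, there is a feasible $y$ such that, with $\lambda=0$,

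$$\nabla_xL(x,y,\lambda)=0,\qquad \operatorname{dist}\big(\nabla_yL(x,y,\lambda),\mathcal N_Y(y)\big)=O\big(\varepsilon\sqrt{\log n/n}\big).$$

Yet $\|\nabla\varphi\|=3\varepsilon$ everywhere. The proof is in Appendix D.

## A. Proof for Section 2

### A.1. Proof for Proposition 2.3

Part 1 follows from (2) and $|L_\sigma-L|\le\sigma M^2/2$.

For part 2, fix $x$. Let $y^*$ maximize $\psi_\sigma(x,\cdot)$, and let $\lambda,\lambda^*$ be the minimizing multipliers at $y,y^*$. By Danskin's theorem, $\nabla\psi_\sigma(x,y)=\nabla_{x,y}L_\sigma(x,y,\lambda)$, and $\varphi_\sigma$ is $C^1$ with $\nabla\varphi_\sigma(x)=\nabla_xL(x,y^*,\lambda^*)$.

The concave function $L_\sigma(x,\cdot,\lambda^*)$ has the same gradient at $y^*$ as $\psi_\sigma(x,\cdot)$, so $y^*$ maximizes it as well. Strong convexity in $\lambda$ and strong concavity in $y$ give

$$\psi_\sigma(x,y)\le L_\sigma(x,y,\lambda^*)-\tfrac\sigma2\|\lambda-\lambda^*\|^2\le\varphi_\sigma(x)-\tfrac\sigma2\big(\|y-y^*\|^2+\|\lambda-\lambda^*\|^2\big).$$

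The two gradients in the statement differ by at most $G\|y-y^*\|+M\|\lambda-\lambda^*\|$, and the claim follows.

For part 3, let $e=\varphi_\sigma-\varphi$ and let $\omega$ be uniform on the unit sphere. As in Flaxman et al. (2005), the divergence theorem gives

$$\mathbb E\nabla e(x+\zeta)=\frac{2n}\delta\,\mathbb E\big[e(x+\tfrac\delta2\omega)\,\omega\big].$$

Take the inner product with a unit vector $v$, and use part 1 and $\mathbb E|\langle\omega,v\rangle|\le n^{-1/2}$. ∎

### A.2. Proof for Lemma 2.4

The function $P:=-\psi_\sigma(x,\cdot)$ is $\sigma$-strongly convex. Let $y^*$ be its minimizer.

In the stochastic case, each call gives an unbiased estimate of $\nabla P$ whose second moment is at most some $V=O(1)$. Projected stochastic gradient descent with steps $2/(\sigma(j+1))$ and linearly weighted averaging has expected error at most $2V/(\sigma(N+1))$ after $N$ steps (Lacoste-Julien et al., 2012). This gives the stochastic bound.

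In the exact case we use the accelerated scheme of Tseng (2008). The function $h(v):=\max_{\lambda\in\Lambda}\{\lambda^\top v-\frac\sigma2\|\lambda\|^2\}$ is convex, nondecreasing and $M$-Lipschitz. Suppressing $x$, one call at $w$ determines the convex model

$$\ell_w(y):=-f(w)-\langle\nabla f(w),y-w\rangle+h\big(c(w)+\nabla c(w)(y-w)\big)+\tfrac\sigma2\|y\|^2 .$$

It satisfies $\ell_w\le P\le\ell_w+\frac G2\|\cdot-w\|^2$. Starting from $z_0=y_0\in Y$, with $\alpha_j=2/(j+2)$, set

$$w_j=(1-\alpha_j)y_j+\alpha_jz_j,\qquad z_{j+1}=\arg\min_{z\in Y}\big\{\ell_{w_j}(z)+\tfrac{G\alpha_j}2\|z-z_j\|^2\big\},$$

and $y_{j+1}=(1-\alpha_j)y_j+\alpha_jz_{j+1}$. Convexity of the model and optimality of $z_{j+1}$ give

$$\begin{aligned}P(y_{j+1})&\le(1-\alpha_j)P(y_j)+\alpha_j\big[\ell_{w_j}(z_{j+1})+\tfrac{G\alpha_j}2\|z_{j+1}-z_j\|^2\big]\\&\le(1-\alpha_j)P(y_j)+\alpha_jP(y^*)+\tfrac{G\alpha_j^2}2\big(\|y^*-z_j\|^2-\|y^*-z_{j+1}\|^2\big).\end{aligned}$$

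Since $\alpha_0=1$ and $(1-\alpha_j)/\alpha_j^2\le1/\alpha_{j-1}^2$, telescoping yields $P(y_N)-P(y^*)\le2G\|y_0-y^*\|^2/(N+1)^2$. For $N=\lceil4\sqrt{G/\sigma}\rceil$ this is at most $\sigma\|y_0-y^*\|^2/8$, so the distance to $y^*$ is halved. Restarting $O(\log\kappa^{-1})$ times proves the claim. ∎

## B. Proof for Section 3

In this appendix, $C$ denotes absolute constants that may change from line to line. Let $J\ge3$ be an integer, to be chosen in Section B.4, and put $\theta:=e^{-J}$. Since $X=B$, we have $U=2B$.

### B.1. The Convex Part

Fix $\chi\in C^2(\mathbb R)$ with $\chi(s)=s$ for $|s|\le\frac12$ and $\chi(s)=0$ for $|s|\ge1$. Set

$$C_\chi:=\max\{2,\|\chi\|_\infty\|\chi''\|_\infty\},\qquad\theta_0:=2\theta/C_\chi\le\theta,\qquad t_1:=\tfrac92\theta.$$

Define

$$b(t,s):=ts-\theta_0^2\,\chi(t/\theta_0)\,\chi(s/\theta_0).$$

Its Hessian is bounded by $C$. Both $b$ and $\nabla b$ vanish when $|t|,|s|\le\theta_0/2$.

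Let $R_1$ be the convex function with $R_1(0)=R_1'(0)=0$ whose derivative is the integral of

$$R_1''(s)=C_\chi\mathbf 1\{\theta_0/2<|s|<\theta_0\}+\big(9J\theta e^{J(2s-1)}-\theta\big)\mathbf 1\{s>\tfrac12\}.$$

Then $R_1''\le CJ$ on $[-1,1]$. The function $R(s):=\frac\theta2(s+3)^2+R_1(s)$ satisfies

$$R''\ge\theta,\qquad R'(-1)=\theta,\qquad R'(s)=t_1e^{J(2s-1)}\ \text{ for }s\ge\tfrac12 .$$

In particular $R'(1)=\frac92$. For $t\in[-2,2]$, put

$$a(t):=\max_{|s|\le1}\{(s+1)t-R(s)\}+R(-1),\qquad r(t):=\max\{t,t_1\}.$$

**Lemma B.1.** The function $a$ is convex and $C^{1,1}$, and it vanishes for $t\le\theta$. It satisfies $0\le a'\le2$, and $a''(t)=1/(2Jt)$ for $t>t_1$. Moreover,

$$a''\le 5/r\ \text{ a.e.},\qquad a\le a'r,\qquad (a')^2r\le16a. \tag{4}$$

For each $t$, the function $b(t,\cdot)-R_1$ is concave, and

$$\max_{|s|\le1}\{b(t,s)-R(s)\}=a(t)-t-R(-1). \tag{5}$$

*Proof.* For $t\le\theta$, the maximizer defining $a$ is $s=-1$, so $a(t)=0$. For $\theta\le t\le2$, we have $a'(t)=1+(R')^{-1}(t)$. Hence $a''\le1/\theta$, $a'(t_1)=\frac32$, and $a''(t)=1/(2Jt)$ for $t>t_1$. This gives the first bound in (4). The second follows from convexity and $a(0)=0$.

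From $a''\le1/\theta$ we get $a\ge\theta(a')^2/2$. This proves the third bound for $t\le t_1$, and also gives $a(t_1)\ge t_1/4$. Thus $a(t)\ge t/4$ for $t\ge t_1$, and the third bound follows there from $a'\le2$.

The derivative $\partial_s^2b$ is at most $C_\chi$ and vanishes unless $\theta_0/2<|s|<\theta_0$. This proves concavity. If $|t|\ge\theta_0$, then $b=ts$ and (5) is the definition of $a$. If $|t|<\theta_0$, the concave function $b(t,\cdot)-R$ has derivative $t-\theta<0$ at $s=-1$. Its maximum is then $-t-R(-1)$, and $a(t)=0$. ∎

### B.2. Encoding at One Resolution

We use the random Fourier features of Rahimi & Recht (2007).

**Lemma B.2.** Let $D\ge1$ and $\eta\in(0,1)$. There are a Euclidean space of dimension at most $(2nD/\eta)^C$, a map $\Psi$ from $\mathbb R^n$ into its unit sphere, and, for each unit vector $u\in\mathbb R^n$, a map $\Gamma_u$ into the same space, with the following properties. Whenever $d:=\|x-\tilde x\|\le D$, the number $k:=\langle\Psi(x),\Psi(\tilde x)\rangle$ satisfies:

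1. $k\ge-\eta$ and $\frac15\min\{d^2,1\}\le1-k\le d^2$.
2. $\|\Gamma_u(x)\|\le2$ and $\|\Gamma_u(x)-\Gamma_u(\tilde x)\|\le2d$.
3. $|\langle\Gamma_u(x),\Psi(\tilde x)\rangle-k\langle u,\tilde x-x\rangle|\le\eta(1-k)$.

*Proof.* Let $\omega_1,\dots,\omega_N$ be independent standard Gaussian vectors, and set

$$\Psi(x):=N^{-1/2}\big(\cos\langle\omega_i,x\rangle,\ \sin\langle\omega_i,x\rangle\big)_{i\le N}.$$

Then $\langle\Psi(x),\Psi(\tilde x)\rangle=k(x-\tilde x)$, where $k(z):=\frac1N\sum_i\cos\langle\omega_i,z\rangle$ has mean $k_0(z):=e^{-\|z\|^2/2}$.

For a multi-index $\alpha$ with $|\alpha|\le4$, the $i$th summand of $\partial^\alpha k(z)$ is an $|\omega_i^\alpha|$-Lipschitz function of $\langle\omega_i,z\rangle$. Its value at $z=0$ has variance at most $C$. Separate this value off, and apply symmetrization and the contraction inequality for Rademacher averages (Ledoux & Talagrand, 1991, Theorem 4.12). This gives

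$$\mathbb E\sup_{\|z\|\le D}|\partial^\alpha(k-k_0)(z)|\le\frac{C}{\sqrt N}\Big(1+D\sqrt{\mathbb E\,(\omega_1^\alpha)^2\|\omega_1\|^2}\Big)\le CD\sqrt{n/N}.$$

Put $\iota:=\eta/(100D^3)$ and sum over the at most $5n^4$ entries of the derivative tensors. For some $N$ of the stated size, there is a realization with

$$\|\nabla^j(k-k_0)(z)\|\le\iota\qquad(0\le j\le4,\ \|z\|\le D).$$

Fix this realization. Both $k-k_0$ and its gradient vanish at $0$, so $|k-k_0|\le\iota\min\{\|z\|^2,1\}$. This gives part 1.

Let $\Sigma:=-\nabla^2k(0)$ and $v:=\Sigma^{-1}u$. Then $\|\Sigma-I\|\le\iota$ and $\|v-u\|\le2\iota$. Define $\Gamma_u$ as the directional derivative $\partial_v\Psi$. Its squared norm is $v^\top\Sigma v\le2$. Its derivative in a unit direction $e$ has squared norm $\nabla^4k(0)[v,v,e,e]\le(3+\iota)\|v\|^2\le4$. This gives part 2.

With $z=x-\tilde x$, the error in part 3 is $\mathcal E(z):=\langle v,\nabla k(z)\rangle+\langle u,z\rangle k(z)$. We have $\mathcal E(0)=0$ and $\nabla\mathcal E(0)=u-\Sigma v=0$. Since $\nabla k_0=-zk_0$,

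$$\mathcal E=\langle v,\nabla(k-k_0)\rangle+\langle v-u,\nabla k_0\rangle+\langle u,z\rangle(k-k_0).$$

Using $\|\nabla^3k_0\|\le2$, we obtain $\|\nabla^2\mathcal E\|\le9D\iota$ on the ball of radius $D$. Hence $|\mathcal E(z)|\le5D^3\iota\min\{d^2,1\}\le\eta(1-k)$. ∎

### B.3. The Concave Part

For $j=-J,\dots,1$, let $\gamma_j:=(e^j/J)^{1/2}\le1$. Apply Lemma B.2 with $D=4/\gamma_{-J}$ and $\eta=\theta/5$. Define the unit vector

$$\Phi(x):=(J+2)^{-1/2}\big(\Psi(x/\gamma_j)\big)_{j=-J}^{1}.$$

This encoding is injective on $2B$ and does not depend on $u$. The next lemma is the core of the construction.

**Lemma B.3.** For every unit vector $u$, there is a convex function $W_u$ with a $CJ$-Lipschitz gradient such that:

1. $W_u(\Phi(x))=a(\langle u,x\rangle)$ for all $x\in2B$.
2. $W_u$ and $\nabla W_u$ vanish on $Z_u:=\operatorname{conv}\{\Phi(x):x\in2B,\ \langle u,x\rangle\le\theta\}$.
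3. For every $x\in2B$ and every finitely supported probability measure $\mu$ on $2B$,
$$W_u\Big(\int\Phi\,d\mu\Big)+CJ\Big\|\int(\tilde x-x)\otimes\Phi(\tilde x)\,d\mu(\tilde x)\Big\|+CJ\int\|\tilde x-x\|^2d\mu(\tilde x)\ \ge\ a(\langle u,x\rangle).$$

Tensor products are regarded as vectors, with the Euclidean norm.

We use the following extension theorem (Azagra et al., 2018). Suppose that values $W(z)$ and vectors $g(z)$ are given on an arbitrary subset of a Hilbert space, and that on this subset

$$W(\tilde z)-W(z)-\langle g(z),\tilde z-z\rangle\ge\frac1{2L_0}\|g(\tilde z)-g(z)\|^2. \tag{6}$$

Then $W$ extends to a convex function on the whole space whose gradient is $L_0$-Lipschitz and extends $g$.

*Proof of Lemma B.3.*

**Step 1: Prescribing the gradients.** Write $t=\langle u,x\rangle$ and $\tilde t=\langle u,\tilde x\rangle$. Let $\pi_j(t):=[1-|j-\log r(t)|]_+$. These weights sum to one, and at most two of them are nonzero. If $\pi_j(t)>0$, then $\gamma_j^2$ is within a factor $e$ of $r(t)/J$. Put $\beta:=2a+\theta a'$ and

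$$P(x):=\big(\pi_j(t)\gamma_j\Gamma_u(x/\gamma_j)\big)_j,\qquad V(x):=\big(\pi_j(t)\Psi(x/\gamma_j)\big)_j,\qquad H(x):=a'(t)P(x)+\beta(t)V(x).$$

By (4) and $r\le2$,

$$\|P(x)\|^2\le Cr(t)/J,\qquad\|V(x)\|\le1,\qquad\beta\le3a'r,\qquad\|H(x)\|^2\le Ca(t). \tag{7}$$

At the point $\Phi(x)$ we prescribe the value $a(t)$ and the gradient $g(x):=\sqrt{J+2}\,H(x)$.

Let $\kappa:=\sum_j\pi_j(t)\langle\Psi(x/\gamma_j),\Psi(\tilde x/\gamma_j)\rangle\in[-\eta,1]$. Part 3 of Lemma B.2, applied to the pairs $(x/\gamma_j,\tilde x/\gamma_j)$ and $(x/\gamma_j,x/\gamma_j)$, gives

$$\Big|\langle g(x),\Phi(\tilde x)-\Phi(x)\rangle-\kappa a'(t)(\tilde t-t)+\beta(t)(1-\kappa)\Big|\le\eta\,a'(t)(1-\kappa). \tag{8}$$

**Step 2: A lower bound on the left side of (6).** Denote that side by $\Delta$, and put

$$\mathcal A:=a(t)+a(\tilde t),\qquad\mathcal B:=a(\tilde t)-a(t)-a'(t)(\tilde t-t)\ge0 .$$

By (8) and $\theta=5\eta$,

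$$\Delta\ge\kappa\mathcal B+(1-\kappa)\big(\mathcal A+4\eta a'(t)\big).$$

If $\kappa<0$, then $\kappa\mathcal B\ge-\eta(\mathcal A+4a'(t))$, because $|\tilde t-t|\le4$. So in all cases

$$\Delta\ge[\kappa]_+\mathcal B+\tfrac12(1-\kappa)\mathcal A. \tag{9}$$

**Step 3: Verifying (6).** We claim that

$$\|H(x)-H(\tilde x)\|^2\le C\Delta. \tag{10}$$

If $\kappa\le\frac12$, this follows from (7) and (9). Suppose now that $\kappa>\frac12$. Let $\bar r$ and $\bar a'$ be the values of $r$ and $a'$ at $\max\{t,\tilde t\}$, and set

$$d:=\|x-\tilde x\|,\qquad h:=\min\{Jd^2/\bar r,1\},\qquad\ell:=\min\{|\log r(t)-\log r(\tilde t)|,1\}.$$

Part 1 of Lemma B.2 gives $1-\kappa\ge h/15$. By (9), it is enough to bound the left side of (10) by $C(\mathcal B+\mathcal Ah)$.

We first note that

$$\|V(x)-V(\tilde x)\|^2\le C(\ell^2+h),\qquad\|P(x)-P(\tilde x)\|^2\le C\frac{\bar r}J(\ell^2+h).$$

For $\ell=1$ these bounds follow from (7). For $\ell<1$, at most four indices contribute, and each has $\gamma_j^2$ within a factor $e^2$ of $\bar r/J$. For each such index, the weight $\pi_j$ changes by at most $\ell$. By Lemma B.2, the vectors $\Psi$ and $\Gamma_u$ change by at most $C\sqrt h$. This proves both bounds.

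Combining them with (7), $\bar a'\le2$, $\bar r\le2$ and $\theta^2\le\bar r/J$, we get

$$\|H(x)-H(\tilde x)\|^2\le C\underbrace{\frac{\bar r}J\big(\ell^2+|a'(t)-a'(\tilde t)|^2\big)}_{\rm(I)}+C\underbrace{\big(\bar a'^2\bar rh+\bar a'^2\bar r^2\ell^2+|a(t)-a(\tilde t)|^2\big)}_{\rm(II)}.$$

*Term (II).* By (4), $|a(t)-a(\tilde t)|\le\bar a'\min\{d,\bar r\}$. Also $\bar r\ell\le2\bar r(1-e^{-\ell})\le2\min\{d,\bar r\}$, and $\min\{d,\bar r\}^2\le2\bar rh$. Hence ${\rm(II)}\le C\bar a'^2\bar rh\le C\mathcal Ah$, again by (4).

*Term (I).* Let $I$ be the interval between $t$ and $\tilde t$, so that $\mathcal B=\int_Ia''(\tau)|\tilde t-\tau|\,d\tau$. If $\ell>0$, then $I\cap[t_1,2]$ contains $[\bar re^{-\ell},\bar r]$. This subinterval has length at least $\bar r\ell/2$, and $a''\ge1/(2J\bar r)$ on it. Therefore

$$\mathcal B\ge\frac{\bar r\ell^2}{16J}.$$

If $\ell=1$, this already gives ${\rm(I)}\le C\mathcal B$, since $0\le a'\le2$. If $\ell<1$, then $a''\le5e/\bar r$ on $I$ by (4), so

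$$\mathcal B\ge\frac{\bar r}{5e}\int_Ia''(\tau)\,|a'(\tilde t)-a'(\tau)|\,d\tau=\frac{\bar r}{10e}\,|a'(t)-a'(\tilde t)|^2 .$$

Again ${\rm(I)}\le C\mathcal B$. This proves (10), and hence (6) with $L_0=CJ$.

**Step 4: Conclusion.** Let $W_u$ be the extension. Part 1 holds by construction. If $t\le\theta$, then $a(t)=0$ and $g(x)=0$, so $\Phi(x)$ minimizes $W_u$, with value zero. The set of minimizers is convex, which proves part 2.

For part 3, regard $\kappa$ as a function of $\tilde x$. Convexity of $W_u$ and (8) give

$$W_u\Big(\int\Phi\,d\mu\Big)\ge a(t)+a'(t)\int\kappa\,(\tilde t-t)\,d\mu-\big(\beta(t)+\eta a'(t)\big)\int(1-\kappa)\,d\mu .$$

In the first integral,

$$\kappa\,(\tilde t-t)=\sqrt{J+2}\,\big\langle u\otimes V(x),\,(\tilde x-x)\otimes\Phi(\tilde x)\big\rangle,\qquad\|u\otimes V(x)\|\le1.$$

In the second, $1-\kappa\le eJ\|\tilde x-x\|^2/r(t)$, while $\beta(t)+\eta a'(t)\le8r(t)$. Part 3 follows. ∎

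### B.4. The Hard Instances

Let $J$ be the largest integer with $e^{-J}\ge C_*\sqrt{\log n/n}$. The absolute constant $C_*\ge1$ is fixed in Section B.5. For large $n$,

$$3\le J\le\log n,\qquad n^{-1/2}\le\theta\le eC_*\sqrt{\log n/n}.$$

Hence $\Phi$ has dimension at most $n^{C_1}$, where $C_1$ does not depend on $C_*$.

Put $\bar\varepsilon:=3\varepsilon$. We take $c_0$ small enough that $\bar\varepsilon\,CJ\le1$ for the constant of Lemma B.3. Let $K:=\lfloor(\bar\varepsilon\theta)^{-1/2}\rfloor\le n^{3/4}$ for the exact oracle, and $K:=1$ for the stochastic oracle.

**The known data.** Let $q(x):=(x,\|x\|^2,\Phi(x),x\otimes\Phi(x))$. The set $Y$ consists of all $y=(y_1,y_2,y_3,y_4,w,\tau,z,z_1,\dots,z_{K-1})$, with $z,z_i\in\mathbb R^{n^4}$, such that

$$(y_1,y_2,y_3,y_4)\in\operatorname{conv}q(2B),\qquad\|w\|\le\tau\le5,\qquad\|z\|\le1,\qquad\sum_i\|z_i\|^2\le16 .$$

The biaffine constraint is

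$$c(x,y):=\big(E(x,y),-E(x,y)\big)-w,\qquad E(x,y):=y_4-x\otimes y_3 .$$

The dimensions $m$ and $p$ are polynomial in $n$.

**The hidden data.** Let $u\in\{\pm n^{-1/2}\}^n$ and $v,v_1,\dots,v_{K-1}\in\{\pm n^{-2}\}^{n^4}$ be independent and uniform. These are unit vectors. Write

$$t=\langle u,x\rangle,\qquad s=\langle v,z\rangle,\qquad\zeta_0=\frac4{\sqrt K},\qquad\zeta_i=\langle v_i,z_i\rangle\ \ (0<i<K),\qquad\zeta_K=-\frac s{\sqrt K}.$$

Following the robust chains of Woodworth & Srebro (2016) and Carmon et al. (2020), put

$$Q:=\frac{\theta K^2}2\sum_{i=1}^K\big[\zeta_{i-1}-\zeta_i-K^{-3/2}\big]_+^2 .$$

The objective is

$$f(x,y):=-\big(y_2-2\langle x,y_1\rangle+\|x\|^2\big)-\tau+\bar\varepsilon\big(b(t,s)-R_1(s)-Q-W_u(y_3)\big).$$

**Lemma B.4.** These instances satisfy Slater's condition and Assumption 2.1 with an absolute constant $M$. For $x\in2B$,

$$\varphi(x)=-\bar\varepsilon\langle u,x\rangle-\bar\varepsilon R(-1).$$

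*Proof.* The set $Y$ is convex and compact, and its points have norm at most $C$. The Jacobian of $c$ is bounded by $C$ and is $C$-Lipschitz. Lemmas B.1 and B.3 show that $f$ is concave in $y$.

Since $\bar\varepsilon J\le C$ and $\bar\varepsilon\theta K^2\le1$, the gradient of $f$ is $C$-Lipschitz. Each of $b,R_1,W_u$ has zero gradient somewhere in the domain, and $\|\bar\varepsilon\nabla Q\|\le C$ at $z=z_i=0$. So $\|\nabla f\|\le C$ as well.

Choose $(y_1,\dots,y_4)=q(x)$ and $\tau=1$. Then $c=-w$, and $w$ may be any unit vector. Taking $w=p^{-1/2}(1,\dots,1)$ gives Slater's condition, so an optimal multiplier $\lambda$ exists. If $\lambda\ne0$, taking $w=\lambda/\|\lambda\|$ gives $\varphi(x)\ge f(x,y)+\|\lambda\|$. Thus $\|\lambda\|\le C$.

The inner problem splits into two independent blocks. The first is $(y_1,\dots,y_4,w,\tau)$. Write $(y_1,\dots,y_4)=\int q\,d\mu$. Then

$$y_2-2\langle x,y_1\rangle+\|x\|^2=\int\|\tilde x-x\|^2d\mu,\qquad E=\int(\tilde x-x)\otimes\Phi(\tilde x)\,d\mu .$$

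Feasibility forces $\tau\ge\|w\|\ge\|E\|$. By part 3 of Lemma B.3, this block contributes at most $-\bar\varepsilon a(t)$. Equality holds when $\mu$ is the point mass at $x$, $w=0$ and $\tau=0$.

The second block is $(z,z_1,\dots,z_{K-1})$. For fixed $s\in[-1,1]$, Jensen's inequality shows that $Q$ is minimized by equally spaced $\zeta_i$. This choice is admissible because $|\zeta_i|\le4/\sqrt K$, and it gives $Q=\frac\theta2(s+3)^2$. By (5), the block contributes $\bar\varepsilon(a(t)-t-R(-1))$. Adding the two contributions proves the formula. ∎

### B.5. Proof for Theorem 3.1

Part 1 is Lemma B.4. For part 2, we may fix the random seed of the algorithm.

**Step 1: A fixed query is uninformative.** Fix $(x,y)\in2B\times Y$ and $i\ge1$. Consider the conditions

$$|t|\le\frac{\theta_0}2,\qquad y_3\in Z_u,\qquad|s|\le\min\Big\{\frac{\theta_0}2,\frac1{2K}\Big\},\qquad|\zeta_j|\le\frac{K^{-3/2}}2\ \ (i\le j<K). \tag{11}$$

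By Carathéodory's theorem, $y_3$ is a convex combination of at most $n^{C_1}+1$ points $\Phi(\tilde x)$ with $\tilde x\in2B$. By Hoeffding's inequality, the first two conditions fail with probability at most

$$2(n^{C_1}+2)\exp(-n\theta_0^2/32).$$

We fix $C_*$ so that this is at most $n^{-5}$.

The other conditions involve sign vectors of dimension $n^4$, fixed vectors of norm at most $4$, and thresholds of at least $n^{-9/8}/2$ for large $n$. By Hoeffding's inequality, they fail with probability exponentially small in $n$. In total, (11) fails with probability at most $n^{-4}$.

**Step 2: The exact oracle.** Let $f^{(i)}$ be obtained from $f$ by deleting $b$, $R_1$, $W_u$ and the summands of $Q$ with index greater than $i$. For $i<K$, it depends on the hidden data only through $v_1,\dots,v_i$. Under (11), every deleted term vanishes together with its gradient.

Suppose the algorithm makes at most $K-1$ calls. Consider a simulated run in which the $i$th call is answered using $f^{(i)}$. Its $i$th query depends only on $v_1,\dots,v_{i-1}$. So Step 1 applies conditionally on these vectors.

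With probability at least $1-Kn^{-4}$, every simulated query satisfies (11) for its own index. On this event, induction shows that the real and simulated runs coincide. The simulated output is independent of $u$, so it satisfies $|\langle u,\hat x\rangle|\le\theta$ except with probability at most $n^{-5}$. Finally, for small $c_0$ and large $n$, the number $K-1$ is at least the stated budget.

**Step 3: The stochastic oracle.** Here $K=1$ and $Q=\frac\theta2(s+3)^2$ on $Y$. As in Arjevani et al. (2023), we reveal the informative term only rarely. Let $\xi$ be Bernoulli with mean $p_0:=(\bar\varepsilon\theta)^2$, and put

$$F:=f+\bar\varepsilon\,(1-\xi/p_0)\,Q .$$

This oracle is unbiased, and its gradient has variance at most $\bar\varepsilon^2(4\theta)^2/p_0=16$.

For small $c_0$, the stated budget is at most $1/(20p_0)\le n^3$. So with probability at least $19/20$, all samples equal zero. Simulate the algorithm by answering every call using $f^{(0)}$, which contains no hidden data. Except with probability at most $1/n$, all simulated queries satisfy (11).

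On these two events, the real and simulated runs coincide. As before, the simulated output satisfies $|\langle u,\hat x\rangle|\le\theta$ except with probability at most $n^{-5}$.

**Step 4: The output is not stationary.** In both cases, for large $n$, we have $\langle u,\hat x\rangle\le\theta<\frac13$ with probability at least $9/10$. Then

$$\varphi(\hat x)-\varphi(u)\ge3\varepsilon(1-\theta)>2\varepsilon.$$

Since $\partial_\delta\varphi(\hat x)=\{-3\varepsilon u\}$, the choice $x'=\hat x+\frac\delta2(u-\hat x)$ in Definition 2.2 gives $S_\delta(\hat x)\ge\frac32\varepsilon(1-\theta)>\varepsilon$. ∎

## C. Proof for Section 4

### C.1. Proof for Proposition 4.1

Condition on $x^k$, and let $\bar g$ be the average of the $g_i$. Write $\alpha=\delta/(2G\sqrt{N_2})$. For $d\in D(x^k)$, nonexpansiveness of the projection gives

$$2\alpha\langle g_i,d_i-d\rangle\le\|d_i-d\|^2-\|d_{i+1}-d\|^2+\alpha^2G^2.$$

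Summing yields the regret bound of Zinkevich (2003),

$$\frac1{N_2}\sum_i\langle g_i,d_i\rangle\le\min_{d\in D(x^k)}\langle\bar g,d\rangle+\frac{\delta G}{2\sqrt{N_2}}. \tag{12}$$

Let $\hat g$ be the point of $\partial_\delta\varphi(x^k)$ nearest to $\bar g$. The deviations of the $g_i$ from their conditional means are martingale differences with second moments at most $G^2$. By (3) and convexity of $\partial_\delta\varphi(x^k)$,

$$\mathbb E\|\bar g-\hat g\|\le\varepsilon+G/\sqrt{N_2}.$$

Halving the displacement in Definition 2.2 shows that $\min_{d\in D(x^k)}\langle\hat g,d\rangle\le-\frac\delta2S_\delta(x^k)$. By (3), the left side of (12) has expectation at least $\mathbb E\phi(x^{k+1})-\phi(x^k)-\delta\varepsilon$. Therefore

$$\frac\delta2S_\delta(x^k)\le\phi(x^k)-\mathbb E\phi(x^{k+1})+\frac32\delta\varepsilon+\frac{\delta G}{\sqrt{N_2}}.$$

Average over $k$, using that $\phi$ varies by at most $2MG$ on $X$. ∎

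### C.2. Proof for Theorem 4.2

Let $g^*:=\int_0^1\nabla\bar\varphi(x+sd)\,ds$. It is an average of gradients of $\varphi$ over points of $x+\delta B$, so $g^*\in\partial_\delta\varphi(x)$. Also $\langle g^*,d\rangle=\bar\varphi(x+d)-\bar\varphi(x)$. Proposition 2.3 and Lemma 2.4 give

$$\|\mathbb Eg-g^*\|\le2G\kappa+M^2\sigma\sqrt n/\delta=\varepsilon .$$

Since $\|g\|\le G$, we have an $\varepsilon$-estimator with $\phi=\bar\varphi$.

Apply Proposition 4.1 with accuracy $\varepsilon/6$, $N_1=O((\delta\varepsilon)^{-1})$ and $N_2=O(\varepsilon^{-2})$. Each of the $N_1N_2$ estimates costs $O(n^{1/4}(\delta\varepsilon)^{-1/2}\log\varepsilon^{-1})$ exact calls, or $O(n\delta^{-2}\varepsilon^{-4})$ stochastic calls. ∎

### C.3. Proof for Theorem 4.3

We may assume that $\varepsilon$ is below a small constant depending on $M$. By Proposition 4.1, it is enough to construct an $O(\varepsilon)$-estimator of polynomial cost. Set

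$$h:=\delta\varepsilon^5,\qquad\eta:=\delta\varepsilon^8,\qquad\alpha:=\varepsilon\eta,\qquad r:=\frac{\alpha\eta}{2G}.$$

For $\lambda\in\Lambda$, define

$$\operatorname{res}(x,y,\lambda):=\max_{y'\in Y}\langle\nabla_yL(x,y,\lambda),y'-y\rangle+\big(L(x,y,\lambda)-\psi_0(x,y)\big).$$

Both terms are nonnegative and convex in $\lambda$. Let $\Lambda_\eta(x,y):=\{\lambda\in\Lambda:\operatorname{res}(x,y,\lambda)\le\eta\}$. The following certificate does not require separability.

**Lemma C.1.** Suppose that $x+rB$ lies in the interior of $U$ and that $\psi_0(x,y)\ge\varphi(x)-\varepsilon r$. Then $\Lambda_\eta(x,y)$ is nonempty. If $\|\nabla_xL(x,y,\lambda)-g\|\le\varepsilon$ for all $\lambda\in\Lambda_\eta(x,y)$, then $\operatorname{dist}(g,\partial_r\varphi(x))=O(\varepsilon)$.

*Proof.* Let $\|d\|\le r$ and $y'\in Y$. Since $r\le\alpha$, smoothness gives

$$L(x+d,y+\alpha(y'-y),\lambda)\ge L+\langle\nabla_xL,d\rangle+\alpha\langle\nabla_yL,y'-y\rangle-O(\alpha^2),$$

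where the right side is evaluated at $(x,y,\lambda)$. Minimize over $\lambda\in\Lambda$, and then maximize over $y'\in Y$. The right side is biaffine in $(\lambda,y')$, so these two operations can be exchanged there. Using (2) and $\alpha\le1$, we obtain

$$\varphi(x+d)\ge\varphi(x)-\varepsilon r-O(\alpha^2)+\min_{\lambda\in\Lambda}\big\{\langle\nabla_xL,d\rangle+\alpha\operatorname{res}(x,y,\lambda)\big\}. \tag{13}$$

At $d=0$ this gives $\min_\lambda\operatorname{res}=O(\varepsilon\eta)\le\eta$, which is the first claim.

For $\lambda\notin\Lambda_\eta$, the expression in braces exceeds $-Gr+\alpha\eta=Gr$. This is at least $\langle\nabla_xL(x,y,\lambda_0),d\rangle$ for any $\lambda_0\in\Lambda_\eta$. So the minimum in (13) is at least $\langle g,d\rangle-\varepsilon r$. Since $\alpha^2=2G\varepsilon r$,

$$\varphi(x+d)-\varphi(x)\ge\langle g,d\rangle-O(\varepsilon r).$$

By Lebourg's mean value theorem, for every unit vector $e$ there is $g'\in\partial_r\varphi(x)$ with $\langle g',e\rangle\ge\langle g,e\rangle-O(\varepsilon)$. Since $\partial_r\varphi(x)$ is compact and convex, separation gives the second claim. ∎

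Under separability, the Jacobian $A(x):=\nabla_xc(x,y)$ does not depend on $y$.

**Lemma C.2.** If $(x,y,\lambda)$ and $(\tilde x,\tilde y,\tilde\lambda)$ both have residual at most $3\eta$, then

$$\varphi(\tilde x)-\varphi(x)\le\langle\nabla_xf(\tilde x,\tilde y)-A(x)^\top\lambda,\ \tilde x-x\rangle+6\eta+\tfrac G2\|\tilde x-x\|^2. \tag{14}$$

Consequently, the vectors $v:=\nabla_xf(x,y)+A(x)^\top\lambda$ and $\tilde v:=\nabla_xf(\tilde x,\tilde y)+A(\tilde x)^\top\tilde\lambda$ satisfy

$$\langle\tilde v-v,\tilde x-x\rangle\ge-12\eta-G\|\tilde x-x\|^2. \tag{15}$$

*Proof.* By concavity, $\max_{y'}L(x,y',\lambda)\le\psi_0(x,y)+3\eta$. The value $\varphi(x)$ lies between $\psi_0(x,y)$ and this maximum. The same holds at $\tilde x$. Hence

$$\varphi(x)\ge L(x,\tilde y,\lambda)-3\eta,\qquad\varphi(\tilde x)\le\psi_0(\tilde x,\tilde y)+3\eta\le L(\tilde x,\tilde y,\lambda)+3\eta .$$

Subtract, and expand $f(\cdot,\tilde y)$ at $\tilde x$ and $c(\cdot,\tilde y)$ at $x$. This gives (14). Adding (14) to its version with the two triples exchanged gives (15). ∎

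Note that $v$ is the Lagrangian gradient with the sign of its multiplier term reversed. We now build the estimator.

**Step 1: Probes.** A *probe* at $x$ first finds $y$ with $\psi_0(x,y)\ge\varphi(x)-\varepsilon r$. By Proposition 2.3, it suffices to maximize $\psi_\sigma(x,\cdot)$ to within $\sigma:=\varepsilon r/(2M^2)$, which Lemma 2.4 does. The probe then estimates $\nabla f(x,y)$ to within $\eta/(2M)$ by a vector of norm at most $M$. Let $\hat q$ be the $x$-part of this estimate.

Let $\hat\Lambda$ be the set of $\lambda\in\Lambda$ whose residual, computed with the estimated gradient, is at most $2\eta$. It is known to the algorithm, it is compact and convex, and

$$\emptyset\ne\Lambda_\eta(x,y)\subset\hat\Lambda\subset\Lambda_{3\eta}(x,y).$$

With exact calls, a probe always succeeds. With stochastic calls, we estimate $\nabla f$ by a sample mean projected onto the ball of radius $M$. By the Markov and Chebyshev inequalities, the failure probability can be made at most $\varepsilon^4$. In both cases the cost is polynomial in $1/(\delta\varepsilon)$ and free of the dimensions. Until Step 4, assume that all probes succeed.

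**Step 2: Making the multipliers agree.** Given a starting point $x_0$, probe $x_k$ for $k=0,1,\dots$ and form

$$\mathcal V_k:=\hat q_k+A(x_k)^\top\hat\Lambda_k\subset GB.$$

Stop if $\operatorname{diam}\mathcal V_k\le\varepsilon/2$. Otherwise take $v_k\in\mathcal V_k$ of largest norm, and set $x_{k+1}=x_k+hv_k/\|v_k\|$.

By (15), every $v\in\mathcal V_{k+1}$ satisfies

$$\|v\|\ge\langle v,v_k/\|v_k\|\rangle\ge\|v_k\|-O(\eta/h+h)=\|v_k\|-O(\varepsilon^3).$$

If the search does not stop at $x_{k+1}$, two points of $\mathcal V_{k+1}$ are more than $\varepsilon/2$ apart. Their midpoint belongs to $\mathcal V_{k+1}$. The parallelogram law then gives

$$\|v_{k+1}\|^2\ge\|v_k\|^2-O(\varepsilon^3)+\varepsilon^2/16\ge\|v_k\|^2+\varepsilon^2/32 .$$

So the search stops after at most $32G^2\varepsilon^{-2}+2$ probes, at a point $x_*$ within $O(\delta\varepsilon^3)$ of $x_0$. Pick any $\lambda_*\in\hat\Lambda$ there. The stopping rule verifies the hypothesis of Lemma C.1 for $g=\hat q_*-A(x_*)^\top\lambda_*$, so

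$$\operatorname{dist}\big(\hat q_*-A(x_*)^\top\lambda_*,\ \partial_r\varphi(x_*)\big)=O(\varepsilon). \tag{16}$$

**Step 3: Averaging along a segment.** This step is related to the treatment of differences of convex functions along segments by Kong & Lewis (2024). Given $(x,d)$, let $N:=\lceil1/\varepsilon\rceil$. For $i=0,\dots,N$, run Step 2 from $x+\frac iNd$, and call the result $(x_i,\hat q_i,\lambda_i)$. Return

$$g:=\frac1N\sum_{i=0}^{N-1}\big(\hat q_i-A(x_i)^\top\lambda_i\big).$$

For small $\varepsilon$, the $r$-balls around all probed points lie in $x+\delta B$. By (16), $\operatorname{dist}(g,\partial_\delta\varphi(x))=O(\varepsilon)$.

Next, sum (14) over the consecutive pairs $(x_i,x_{i+1})$, and use $x_{i+1}-x_i=d/N+O(\delta\varepsilon^3)$. This gives

$$\varphi(x+d)-\varphi(x)\le\langle g,d\rangle+\frac{\langle\hat q_N-\hat q_0,d\rangle}N+O\Big(N\eta+N\delta\varepsilon^3+\frac{\delta^2}N\Big)=\langle g,d\rangle+O(\delta\varepsilon).$$

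**Step 4: Failed probes.** If some $\hat\Lambda$ is empty, or a search exceeds its bound on the number of probes, return $g=0$. Then $\|g\|\le G$ always holds. There are $O(\varepsilon^{-3})$ probes, so some probe fails with probability $O(\varepsilon)$. This changes the two bounds in (3) by $O(\varepsilon)$ and $O(\delta\varepsilon)$, respectively. We thus have an $O(\varepsilon)$-estimator with $\phi=\varphi$, and Proposition 4.1 completes the proof. ∎

## D. Proof for Section 5

*Proof of Proposition 5.1.* We use the notation of Appendix B. The points of $B$ with $|\langle u,x\rangle|>\theta_0/2$ have relative volume at most $2e^{-n\theta_0^2/8}$. By the choice of $C_*$, this is at most $n^{-5}$.

For any other $x\in B$, take $(y_1,\dots,y_4)=q(x)$, $w=0$, $\tau=0$ and $z=0$. Take $z_i=\zeta_iv_i$, with the $\zeta_i$ equally spaced between $\zeta_0$ and $\zeta_K=0$. Then $c(x,y)=0$, and the gradients of $b$, $R_1$ and $W_u$ vanish. Hence $\nabla_xf=2y_1-2x=0$.

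The affine function $-(y_2-2\langle x,y_1\rangle)-\tau$ is maximized over $Y$ at this point, so its gradient lies in $\mathcal N_Y(y)$. What remains of $\nabla_yf$ is $-\bar\varepsilon\nabla Q$. Its $z_i$-components vanish, and its $z$-component is $-3\bar\varepsilon\theta v$. The residual is therefore at most $9\varepsilon\theta=O(\varepsilon\sqrt{\log n/n})$. ∎
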